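\documentclass[preprint,3p]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pro}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\hs}[1]{[\![#1]\!]}

\begin{document}
\begin{frontmatter}

\title{More Noise, More Information: A Note On the Mixed Fractional Ornstein--Uhlenbeck Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study, at a fixed horizon, how much an Ornstein--Uhlenbeck process driven by $W+\sigma B^H$ reveals about its drift parameter. For every $H\neq 1/2$ the experiment is strictly increasing in $\sigma$ in the order of Blackwell: the less noisy process can be simulated exactly from the noisier one without knowing the drift, and not conversely. The Fisher information under the optimal input also increases. The classical Ornstein--Uhlenbeck process is extracted from the mixed one by an explicit random time change, and we find the limit of the observation time gained.
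\end{abstract}

\begin{keyword}
mixed fractional Brownian motion \sep comparison of experiments \sep fundamental martingale \sep Laplace transform \sep optimal input
\end{keyword}
\end{frontmatter}

\section{Introduction}

Large sample theory suggests that the colour of the noise does not matter when the drift parameter of a stable Ornstein--Uhlenbeck process is estimated. The maximum likelihood estimator (MLE) has the same limit variance for Brownian, fractional \cite{KLB,BCS} and mixed fractional noise \cite{CK19}. Further work on the mixed model treats large deviations \cite{Maru}, inputs \cite{CZ}, an unknown Hurst index \cite{CZ25} and partial observation \cite{Cai25}, in each case asymptotically. In this note the horizon is fixed, and we ask whether the fractional component of the noise harms the statistician or helps.

The observation $X^T=(X_t,\,0\le t\le T)$ solves
\begin{equation}\label{model}
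dX_t=-\vartheta X_t\,dt+u(t)\,dt+d\xi_t,\qquad X_0=0,\qquad \xi=W+\sigma B^H .
\end{equation}
Here $W$ is a Brownian motion and $B^H$ is an independent fractional Brownian motion with $H\in(0,1)$, $H\ne1/2$. The index $H$, the intensity $\sigma\ge0$ and the input $u$ are known, and $\vartheta\in\R$ is unknown. We call the model with $\sigma=0$ classical.

Cai and Zhang \cite{CZ} take $\sigma=1$, $\vartheta>0$ and consider two kinds of input. For a constant input and $H>1/2$, they find that the fractional noise cancels the benefit of the input at first order. They then turn to experiment design, in the line of Ovseevich et al.\ \cite{Oss}, Brouste et al.\ \cite{BKP} and Brouste and Cai \cite{BC}. With the energy of the input measured in units of the noise, they exhibit an input of unit power whose information rate is $\frac1{2\vartheta}+\frac1{\vartheta^2}$, as in the classical model. From these results one would expect fractional noise to be at best harmless. We show that, without input or at equal energy, it is strictly useful.

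Let $\Pro_\vartheta$ be the law of the observation and $\I^\sigma_T(\vartheta,u)$ the Fisher information in $X^T$. With the class $\mathcal U^\sigma_T$ of inputs defined in \eqref{class} below, put
$$
\I_T^\sigma(\vartheta)=\I_T^\sigma(\vartheta,0),\qquad
\mathcal J_T^\sigma(\vartheta)=\sup_{u\in\mathcal U^\sigma_T}\I_T^\sigma(\vartheta,u).
$$
Let $\Ex_T^\sigma$ be the experiment of observing $X^T$ with $u=0$ and $\vartheta\in\R$. Following Blackwell \cite{Bla}, we write $\Ex\succeq\Ex'$ if one Markov kernel, the same for all $\vartheta$, turns the observation of $\Ex$ into that of $\Ex'$. Every risk function available in $\Ex'$, for any loss, is then available in $\Ex$. Our main goal is to prove
$$
\Ex_T^{\sigma_2}\succeq\Ex_T^{\sigma_1}\quad\Longleftrightarrow\quad\sigma_2\ge\sigma_1 .
$$
For Gaussian shift experiments, whose comparison is classical \cite{HT}, independent noise acts in the opposite direction. In \eqref{model} the noise also excites the system. This alone does not explain the result, because multiplying $\xi$ by a constant gives an equivalent experiment.

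The closest earlier work we know is that of Kleptsyna and Le Breton \cite{KLB} and of Bercu, Coutin and Savy \cite{BCS} on purely fractional noise. They express Laplace transforms of the sufficient statistics through Bessel functions, and the constants in the sharp large deviations of \cite{BCS} depend on $H$. Lemma \ref{lem:laplace} is their change-of-drift computation for a general bracket. We know of no earlier comparison of these experiments at a finite horizon. Two other ideas are borrowed. The positive measure in the proof of Theorem \ref{thm:order} is suggested by Rost's description of stopping distributions \cite{Rost}. Equation \eqref{ode} is the Lamperti-type equation of Caballero, P\'erez Garmendia and Uribe Bravo \cite{CPU} for the square of a Brownian motion.

Section 2 states the results and Section 3 proves them. The lemmas used in the proofs are collected in the Appendix.

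\section{Main Results}

\subsection{Transformation of the model}

We use the following facts from \cite{CCK16} and \cite[Section 1.3 and Lemma 2.1]{CK19}. They are proved there for $\sigma=1$ and all $H$, and extend to $\sigma>0$ by rescaling time. There are deterministic kernels $g,\hat g$ such that
$$
M_t=\E(W_t\mid\mathcal F^\xi_t)=\int_0^tg(s,t)\,d\xi_s,\qquad \xi_t=\int_0^t\hat g(s,t)\,dM_s ,
$$
and $M$ is a continuous Gaussian martingale with bracket $m(t)=\int_0^tg(s,t)\,ds$. Put $\psi=1/m'$ (see Lemma \ref{lem:bracket}) and
$$
v_\phi(t)=\frac{d}{dm(t)}\int_0^tg(s,t)\phi(s)\,ds .
$$
The process $Z_t=\int_0^tg(s,t)\,dX_s$ generates the same filtration as $X$. With $Q=v_X$ and $v=v_u$,
\begin{gather}
dZ_t=(v(t)-\vartheta Q_t)\,dm(t)+dM_t,\label{Z}\\
Q_t=\tfrac12\big(\psi(t)\zeta_1(t)+\zeta_2(t)\big),\qquad \zeta_1=Z,\qquad \zeta_2(t)=\int_0^t\psi\,dZ.\label{Q}
\end{gather}
For $\sigma=0$ all this holds with $g=\psi=1$. Set
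$$
A_t=\int_0^tQ\,dZ,\qquad S_t=\int_0^tQ^2\,dm,\qquad L_\vartheta(a,s)=e^{-\vartheta a-\vartheta^2s/2}.
$$
By Girsanov's theorem $\I^\sigma_T(\vartheta,u)=\E_\vartheta S_T$. When $u=0$, the likelihood ratio $d\Pro_\vartheta/d\Pro_0$ at time $t$ is $L_\vartheta(A_t,S_t)$, and the MLE is $\hat\vartheta_t=-A_t/S_t$.

We will also use the coordinates
$$
\eta=\tfrac12\big(\psi^{1/2}\zeta_1+\psi^{-1/2}\zeta_2\big),\qquad
\chi=\tfrac12\big(\psi^{1/2}\zeta_1-\psi^{-1/2}\zeta_2\big).
$$
Then $dS_t=\eta_t^2\,dt$, and It\^o's formula gives
\begin{equation}\label{key}
\eta_t^2-\chi_t^2=\zeta_1(t)\zeta_2(t)=t+2A_t .
\end{equation}

\subsection{Comparison of the experiments without input}

\begin{thm}\label{thm:order}
Let $T>0$ and $0\le\sigma_1<\sigma_2$.
\begin{enumerate}
\item[(i)] $\Ex_T^{\sigma_2}\succeq\Ex_T^{\sigma_1}$, and the reverse relation fails.
\item[(ii)] For each $\vartheta\in\R$, the observed information $S_T$ is stochastically larger for $\sigma_2$ than for $\sigma_1$.
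\item[(iii)] $\Ex_T^{\sigma_2}\succeq\Ex^0_{T'}$ if and only if $T'\le T$.
\end{enumerate}
\end{thm}

In particular every Bayes risk and every minimax risk is nonincreasing in $\sigma$. This covers the stable, null recurrent and explosive cases alike.

\subsection{Optimal input case}

As in \cite{CZ}, the energy of an input is that of its transform:
\begin{equation}\label{class}
\mathcal U_T^\sigma=\Big\{u\in L^2(0,T):\ \frac1T\int_0^Tv_u^2\,dm\le1\Big\}.
\end{equation}

\begin{thm}\label{thm:design}
For all $T>0$ and $\vartheta\in\R$, both $\I_T^\sigma(\vartheta)$ and $\mathcal J^\sigma_T(\vartheta)$ are strictly increasing in $\sigma\ge0$. The contribution $\mathcal J^\sigma_T(\vartheta)-\I^\sigma_T(\vartheta)$ of the optimal input is nondecreasing in $\sigma$.
\end{thm}

\subsection{Extraction of the classical process}

For $\sigma_1>0$ we only prove that the kernel in Theorem \ref{thm:order} exists. For $\sigma_1=0$ it can be written down. Define $\beta$ by $A_t=\beta(S_t)$, and let $S^0$ be the strictly increasing solution of
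\begin{equation}\label{ode}
\frac{dS^0_s}{ds}=s+2\beta(S^0_s),\qquad S^0_0=0 .
\end{equation}
Put $|Y_s|=(dS^0_s/ds)^{1/2}$, and obtain $Y$ by giving independent fair signs to the excursions of $|Y|$. Define $\tau_t$ by $S^0_{\tau_t}=S_t$. None of these steps involves $\vartheta$.

The construction also works with inputs, if feedback is allowed. We use the weak formulation. A \emph{randomized feedback input} is a filtered space with measures $\Pro_\vartheta$ and adapted processes $Z,v$ not depending on $\vartheta$, such that
\begin{itemize}
\item under $\Pro_\vartheta$, \eqref{Z} and \eqref{Q} hold with a continuous martingale $M$ of bracket $m$;
\item on $\mathcal F_t$, $d\Pro_\vartheta/d\Pro_0=\exp\big(-\vartheta\int_0^tQ\,(dZ-v\,dm)-\vartheta^2S_t/2\big)$.
\end{itemize}
The second condition says that the randomization itself carries no information on $\vartheta$.

\begin{thm}\label{thm:clock}
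Let $\sigma>0$.
\begin{enumerate}
\item[(i)] Let $u=0$. For every $\vartheta\in\R$ the construction is almost surely well defined, and $Y$ is a classical Ornstein--Uhlenbeck process with parameter $\vartheta$. Both $\tau_t$ and $(|Y_s|,\,s\le\tau_t)$ are functions of $X^t$. We have $\tau_t\ge t$ for all $t$, and $\tau_t>t$ almost surely for each $t>0$. If $\hat\vartheta^0_s$ denotes the MLE based on $Y^s$, then
$$
\hat\vartheta_t=\hat\vartheta^0_{\tau_t}\qquad\text{for all }t>0 .
$$
\item[(ii)] Let $u\in L^2(0,T)$. The mixed model has a randomized feedback input with $\int_0^Tv^2\,dm=\int_0^Tu^2\,dt$, together with an $\mathcal F_T$-measurable process $Y^T$ which, for every $\vartheta$, follows the classical model with input $u$.
\end{enumerate}
\end{thm}

\begin{remark}
Part (i) transfers exact tests and confidence intervals from the classical model to the mixed one. It also gives the pathwise bound $\sup_{t\ge T}|\hat\vartheta_t-\vartheta|\le\sup_{t\ge T}|\hat\vartheta^0_t-\vartheta|$, in which the law of the right side depends on neither $H$ nor $\sigma$.
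\end{remark}

By Theorem \ref{thm:order}(iii), no deterministic amount of time is gained. The last theorem describes the random gain. The spectral density of the noise and the Cauchy law of scale $\vartheta$ are
$$
f_\xi(\lambda)=1+\sigma^2\,\Gamma(2H+1)\sin(\pi H)\,|\lambda|^{1-2H},\qquad
\mathsf C_\vartheta(d\lambda)=\frac{\vartheta\,d\lambda}{\pi(\lambda^2+\vartheta^2)} .
$$

\begin{thm}\label{thm:gain}
Let $\sigma>0$, $\vartheta>0$ and $u=0$. Then $\tau_T-T\to\chi_\infty^2$ almost surely as $T\to\infty$, where $\chi_\infty$ is centred Gaussian with variance
\begin{equation}\label{kappa}
\kappa=\frac1{2\vartheta}\left(\frac{\int f_\xi\,d\mathsf C_\vartheta}{\exp\int\log f_\xi\,d\mathsf C_\vartheta}-1\right)>0 .
\end{equation}
Moreover, $\I^\sigma_T(\vartheta)-\I_T^0(\vartheta)\to\kappa/(2\vartheta)$.
\end{thm}

\begin{remark}
As $\sigma\to\infty$, $2\vartheta\kappa$ tends to $1/\sin(\pi H)-1$. This is the constant $p_H$ in the sharp large deviations of \cite{BCS}. The logarithm of the ratio in \eqref{kappa} is the entropy studied by Bessonov and Denisov \cite{BD} for canonical systems.
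\end{remark}

\section{Proofs of Main Results}

We first fix some notation. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,T)$, and
$$
(f\otimes h)\phi=\langle h,\phi\rangle f,\qquad J\phi(t)=\phi(T-t),\qquad
R_\vartheta\phi(t)=\int_0^te^{-\vartheta(t-s)}\phi(s)\,ds,\qquad V=R_0 .
$$
Note that $JR_\vartheta J=R_\vartheta^*$.

Let $K$ be the self-adjoint operator associated with the closure of the form $\phi\mapsto\E(\int_0^T\phi\,dB^H)^2$ on step functions, and let $\mathcal H$ be the form domain. For $H>1/2$, $K$ is compact and injective, and $\mathcal H=L^2(0,T)$. For $H<1/2$, $\mathcal H$ is the Sobolev space of order $1/2-H$, so $K$ has compact resolvent. In both cases the eigenspaces of $K$ are finite dimensional. As $K$ commutes with $J$, there is an orthonormal basis with $Ke_i=k_ie_i$, $k_i>0$ and $Je_i=\pm e_i$. Put
\begin{gather*}
G=(I+\sigma^2K)^{-1},\qquad\gamma_i=1+\sigma^2k_i,\\
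\|\phi\|_\sigma^2=\sum_i\gamma_i\langle\phi,e_i\rangle^2,\qquad
\hs{\Theta}^2=\sum_{i,j}\langle\Theta e_j,e_i\rangle^2\,\frac{\gamma_j}{\gamma_i}.
\end{gather*}
For $\sigma>0$, the map $\phi\mapsto\int_0^T\phi\,d\xi$ is an isometry of $(\mathcal H,\|\cdot\|_\sigma)$ onto the Gaussian space of $\xi^T$, and $g(\cdot,T)=G1$. The number $\hs\Theta$ is the Hilbert--Schmidt norm of the operator $\Theta^*$ acting on $(\mathcal H,\|\cdot\|_\sigma)$.

For real $\rho\ne0$ write $b=\rho^2$, and let the matrix $\varphi(t)$ solve
\begin{equation}\label{phi}
\varphi'=\frac\rho2\begin{pmatrix}0&1/\psi\\ \psi&0\end{pmatrix}\varphi,\qquad\varphi(0)=\mathbf{Id}.
\end{equation}
Its determinant is $1$. Define
\begin{gather*}
p_0=\varphi_{11}\varphi_{22}+\varphi_{12}\varphi_{21},\qquad
p_1=\frac{2\varphi_{11}\varphi_{12}}\rho,\qquad
p_2=\frac{2\varphi_{21}\varphi_{22}}\rho,\qquad
p_3=\frac{2\varphi_{12}\varphi_{22}}\rho,\\
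r(t)=\frac{\sinh\rho t}\rho,\qquad D(t)=\frac{p_0(t)-\cosh\rho t}{2b},\qquad
\Pi=\cosh\rho T+\vartheta\,r(T)+(b-\vartheta^2)D(T).
\end{gather*}
The diagonal entries of $\varphi$ are even in $\rho$ and the others are odd, so $p_i$, $r$ and $D$ depend on $\rho$ only through $b$. For $\sigma=0$ we have $D=0$. Outside differential and integral equations, an omitted time argument means $t=T$.

\subsection{Proof of Theorem \ref{thm:order}}

For a positive measure $U$ on $\R\times[0,\infty)$ put
$$
\hat U(\vartheta,b)=\int e^{-\vartheta a-bs/2}\,U(da,ds).
$$
Let $\mathcal C$ be the cone of those transforms which are finite on $\{b>\vartheta^2\}$. By Bernstein's theorem, $\mathcal C$ is stable under multiplication by completely monotone functions of $b>0$.

Let $\mu_\sigma$ be the law of $(A_T,S_T)$ under $\Pro_0$. Lemma \ref{lem:laplace} gives
$$
\hat\mu_\sigma=e^{\vartheta T/2}\,\Pi^{-1/2},\qquad e^{\vartheta T/2}p_i\,\Pi^{-3/2}\in\mathcal C\quad(i=1,2,3).
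$$
The intensity enters $\Pi$ only through $D$. By Lemmas \ref{lem:derivative} and \ref{lem:cm}, $N=\sigma\,\partial_\sigma D$ is a linear combination of $p_1,p_2,p_3$ with completely monotone coefficients. Hence $e^{\vartheta T/2}N\,\Pi^{-3/2}=\hat U_\sigma$ for a positive measure $U_\sigma$. It depends measurably on $\sigma$ because its transform does. With $U=\int_{\sigma_1}^{\sigma_2}U_\sigma\,d\sigma/\sigma$, the chain rule yields
\begin{equation}\label{U}
\hat\mu_{\sigma_1}-\hat\mu_{\sigma_2}=\frac{b-\vartheta^2}2\,\hat U .
\end{equation}

We have $\hat\mu_\sigma(\vartheta,b)=\E_\vartheta e^{-\lambda S_T}$ with $\lambda=(b-\vartheta^2)/2$. So \eqref{U} says that the $s$-marginal of the positive measure $L_\vartheta\,U$ is
$$
\big(\Pro^{\sigma_2}_\vartheta(S_T>s)-\Pro^{\sigma_1}_\vartheta(S_T>s)\big)\,ds .
$$
This proves (ii). It also shows that
\begin{equation}\label{finite}
\int L_\vartheta\,dU=\I_T^{\sigma_2}(\vartheta)-\I_T^{\sigma_1}(\vartheta)<\infty\qquad\text{for all }\vartheta\in\R .
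\end{equation}

Let $\mathcal L=\partial_s+\frac12\partial_a^2$. By \eqref{U}, the distributions $\mu_{\sigma_2}-\mu_{\sigma_1}$ and $\mathcal L^*U$ have the same Laplace transform on an open set. They are therefore equal:
\begin{equation}\label{weak}
\int F\,d(\mu_{\sigma_2}-\mu_{\sigma_1})=\int\mathcal LF\,dU,\qquad F\in C_c^\infty(\R^2).
\end{equation}
Now take $F=\Phi(L_{\vartheta_1},\dots,L_{\vartheta_k})$, where $\Phi$ is smooth, convex and Lipschitz. Since $\mathcal LL_\vartheta=0$,
$$
\mathcal LF=\frac12\sum_{i,j}\vartheta_iL_{\vartheta_i}\,\vartheta_jL_{\vartheta_j}\,\partial_{ij}\Phi\ge0 .
$$
Let $\omega_n(a,s)=\omega(a/n,s/n)$, where $\omega\in C_c^\infty(\R^2)$, $0\le\omega\le1$ and $\omega=1$ near the origin. Then
$$
\mathcal L(\omega_nF)\ge-\frac cn\big(|F|+|\partial_aF|\big)\ge-\frac{c'}n\Big(1+\sum_iL_{\vartheta_i}\Big).
$$
Apply \eqref{weak} to $\omega_nF$, use \eqref{finite}, and let $n\to\infty$. We obtain $\int F\,d\mu_{\sigma_2}\ge\int F\,d\mu_{\sigma_1}$.

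By mollification, the same inequality holds when $\Phi$ is a maximum of finitely many linear functions. Thus, for every finitely supported prior and every finite set of decisions, the Bayes risk in $\Ex_T^{\sigma_2}$ is at most that in $\Ex_T^{\sigma_1}$. For dominated experiments on Polish spaces, this property is equivalent to the existence of a Markov kernel (the randomization criterion of Blackwell and Le Cam, see \cite[Chapter 6]{Tor}). Hence $\Ex_T^{\sigma_2}\succeq\Ex_T^{\sigma_1}$.

The Kullback--Leibler divergence of $\Pro_\vartheta$ from $\Pro_{\vartheta'}$ equals $\frac12(\vartheta-\vartheta')^2\I^\sigma_T(\vartheta)$, and a Markov kernel cannot increase it. By Lemma \ref{lem:operator}, $\I_T^{\sigma_2}>\I_T^{\sigma_1}$. So the reverse relation fails, and (i) is proved.

For (iii) it remains to exclude $T'>T$. The operator $R_{-\rho}$ is $V$ composed with multiplication by $e^{\rho t}$ on the left and by $e^{-\rho t}$ on the right. On $\mathcal H$, the norm of a multiplication operator is at most a constant times the $C^1$ norm of the multiplier. For $\rho>0$, Lemma \ref{lem:operator} therefore gives
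$$
\I^{\sigma_2}_T(-\rho)=\hs{R_{-\rho}}^2\le c\,(1+\rho)^4e^{2\rho T}\hs V^2 .
$$
On the other hand, $\I^0_{T'}(-\rho)\sim e^{2\rho T'}/(4\rho^2)$ as $\rho\to\infty$. The same divergence argument completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:design}}

By Lemma \ref{lem:operator}, $\I^\sigma_T(\vartheta)$ is strictly increasing and $\mathcal J^\sigma_T(\vartheta)=\I^\sigma_T(\vartheta)+T\nu_\sigma$, where
$$
\nu_\sigma=\sup_{u\ne0}\frac{\langle GR_\vartheta u,R_\vartheta u\rangle}{\langle Gu,u\rangle}
=\sup_{0\ne\phi\in\mathcal H}\frac{\|R_\vartheta^*\phi\|_\sigma^2}{\|\phi\|_\sigma^2}.
$$
The two suprema are the squared norms of the matrix $\big(\gamma_i^{-1/2}\langle R_\vartheta e_j,e_i\rangle\gamma_j^{1/2}\big)$ and of its transpose.

We first show that $\nu_0\le\nu_\sigma$, by the argument for symmetrizable operators in \cite{Lax}. The operator $\Theta=JR_\vartheta^*$ is self-adjoint on $L^2(0,T)$, and $J$ preserves $\|\cdot\|_\sigma$. For $\phi\in\mathcal H$ and all $n$,
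$$
\|\Theta^n\phi\|\le\|\Theta^n\phi\|_\sigma\le\nu_\sigma^{n/2}\|\phi\|_\sigma .
$$
So the spectral measure of $\phi$ is carried by $[-\nu_\sigma^{1/2},\nu_\sigma^{1/2}]$. Since $\mathcal H$ is dense, $\nu_0=\|\Theta\|^2\le\nu_\sigma$.

Let $\sigma_1<\sigma_2$. The inequality $\|R_\vartheta^*\phi\|^2_\sigma\le\nu_{\sigma_2}\|\phi\|^2_\sigma$ holds for $\sigma=0$ and for $\sigma=\sigma_2$. Both sides are affine in $\sigma^2$, so it holds for $\sigma=\sigma_1$. Hence $\nu_{\sigma_1}\le\nu_{\sigma_2}$. \qed

\subsection{Proof of Theorem \ref{thm:clock}}

We start with $\vartheta=0$ and $u=0$. Then $\tilde w=\int\psi^{1/2}dZ$ is a Brownian motion, $A=\int\eta\,d\tilde w$ and $S=\langle A\rangle$. Each $\eta_t$ with $t>0$ is a nondegenerate Gaussian variable, so $S$ is strictly increasing. Also $S_\infty=\infty$, since otherwise $A_t$ would converge and \eqref{key} would force $\eta^2_t\to\infty$. By the Dambis--Dubins--Schwarz theorem, $\beta$ is a Brownian motion. Identity \eqref{key} becomes
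$$
\frac{dS_t}{dt}=t+2\beta(S_t)+\chi_t^2\ \ge\ t+2\beta(S_t).
$$
Lemma \ref{lem:ode} now shows that $S^0$ is well defined, that $|Y|$ is a reflecting Brownian motion, and that $S^0\le S$. Hence $Y$ is a Brownian motion and $\tau_t\ge t$. By the same lemma, $\tau_t$ and $(|Y_s|,\,s\le\tau_t)$ are determined by $\beta$ on $[0,S_t]$, and so by $X^t$.

Put $A^0_s=(Y_s^2-s)/2=\int_0^sY\,dY$. By \eqref{ode},
\begin{equation}\label{match}
A^0_{\tau_t}=A_t,\qquad \int_0^{\tau_t}Y_s^2\,ds=S_t .
\end{equation}
Therefore $\hat\vartheta_t=\hat\vartheta^0_{\tau_t}$. With $\Delta_t=\tau_t-t$, relations \eqref{key} and \eqref{match} give
\begin{equation}\label{track}
\eta_t^2-Y_{\tau_t}^2=\chi_t^2-\Delta_t,\qquad Y_{\tau_t}^2\,d\tau_t=\eta_t^2\,dt .
\end{equation}
Consequently
\begin{equation}\label{track2}
\Delta\text{ strictly increases on }\{\Delta<\chi^2\}\text{ and strictly decreases on }\{\Delta>\chi^2\}.
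\end{equation}
Fix $t>0$. Since $\psi$ is strictly monotone (Lemma \ref{lem:bracket}), $\chi_t\ne0$ almost surely. If $\Delta_t$ were zero, \eqref{track2} would make $\Delta$ negative just before $t$, which is impossible. So $\tau_t>t$.

Let $(\mathcal F_t)$ be the usual filtration generated by $(X_t,Y_{\tau_t})$. The conditional law of $Y^{\tau_t}$ given $X$ depends only on $X^t$. Hence $\tilde w$ is an $(\mathcal F_t)$-Brownian motion. Put $\alpha_t=\eta_t/Y_{\tau_t}$, with the convention $1/0=0$. The zeros of $Y$ form a Lebesgue null set, so $\int_0^t\alpha^2ds=\tau_t$ and $Y=\int Y^{-1}dA^0$. By \eqref{match}, $A^0$ is also a local martingale in the larger filtration $(\mathcal F_{\tau^{-1}(s)})$, and the last integral is the same in both filtrations. Changing time in it gives
\begin{equation}\label{Ytau}
Y_{\tau_t}=\int_0^t\alpha\,d\tilde w .
\end{equation}

Now let $\vartheta\in\R$ and $u\in L^2(0,T)$, extended by zero. Put $v_t=\psi(t)^{1/2}\alpha_t\,u(\tau_t)$. Since $\tau_T\ge T$,
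$$
\int_0^Tv^2\,dm=\int_0^Tu(\tau_t)^2\,d\tau_t=\int_0^Tu^2\,ds .
$$
We change the measure on $\mathcal F_t$ by the stochastic exponential of $\int(\alpha\,u(\tau)-\vartheta\eta)\,d\tilde w$. To see that this is legitimate, proceed in two steps. The term $\alpha\,u(\tau)$ has bounded energy, so Novikov's criterion applies to it. After this first change, \eqref{Q} shows that $\eta$ is a Gaussian process with integrable variance plus a process whose $L^2(0,t)$ norm is bounded by a constant. Novikov's criterion then applies to $-\vartheta\eta$ on each interval of a sufficiently fine partition. The second density is the likelihood ratio required of a randomized feedback input.

Under the new measure, $d\tilde w=(\alpha\,u(\tau)-\vartheta\eta)\,dt+dw$ with a Brownian motion $w$. This is \eqref{Z}. Since $\alpha\eta=\alpha^2Y_\tau$, equation \eqref{Ytau} becomes
$$
dY_{\tau_t}=\big(u(\tau_t)-\vartheta Y_{\tau_t}\big)\,d\tau_t+\alpha_t\,dw_t .
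$$
The last term has bracket $\tau_t$. By L\'evy's theorem, $Y$ follows the classical model with input $u$ up to time $\tau_t\ge t$. This proves (ii).

For $u=0$ the density is $L_\vartheta(A_t,S_t)$, a function of $X^t$. So $X$ has law $\Pro_\vartheta$, and the signs remain fair and independent given $X$. The almost sure statements persist because the measures are equivalent on each $\mathcal F_t$. This proves (i). \qed

\subsection{Proof of Theorem \ref{thm:gain}}

\emph{Convergence of $\chi$.} Let $q=\psi'/(2\psi)$ and $w=\int\psi^{1/2}dM$. For $t\ge1$,
$$
d\eta=(q\chi-\vartheta\eta)\,dt+dw,\qquad d\chi=q\eta\,dt .
$$
By Lemma \ref{lem:bracket}, $q=O(1/t)$ and $q'=O(1/t^2)$. We have
$$
\frac d{dt}\E_\vartheta(\eta^2+\chi^2)=1-2\vartheta\,\E_\vartheta\eta^2+4q\,\E_\vartheta\eta\chi\le1+\frac{2q^2}\vartheta\,\E_\vartheta\chi^2 ,
$$
so Gronwall's inequality gives $\E_\vartheta(\eta_t^2+\chi_t^2)=O(t)$. Hence $\int_1^\infty t^{-2}(|\eta_t|+|\chi_t|)\,dt$ converges almost surely and in $L^2$. Since
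$$
d(\vartheta\chi+q\eta)=(q'\eta+q^2\chi)\,dt+q\,dw,
$$
the process $\vartheta\chi+q\eta$ converges in both senses as well.

Write $\eta_t=\eta^0_t+\int_1^te^{-\vartheta(t-s)}q(s)\chi_s\,ds$, where $\eta^0$ is a classical Ornstein--Uhlenbeck process started at $\eta_1$. Then
$$
|q(t)\eta_t|\le \frac{c|\eta^0_t|}t+c\int_1^te^{-\vartheta(t-s)}s^{-2}|\chi_s|\,ds\longrightarrow0
$$
in both senses. Thus $\chi_t$ converges to a centred Gaussian variable $\chi_\infty$, and $\eta_t-\eta^0_t\to0$, almost surely and in $L^2$.

\emph{Convergence of $\Delta$.} It follows that $\eta$ has arbitrarily large zeros, as does $Y_\tau$. Fix $\varepsilon>0$, and consider times so large that $|\chi^2_t-\chi_\infty^2|<\varepsilon$ from then on. At a zero of $Y_\tau$, \eqref{track} gives $\Delta\le\chi^2<\chi_\infty^2+\varepsilon$. By \eqref{track2}, $\Delta$ never exceeds $\chi_\infty^2+\varepsilon$ afterwards. At a zero of $\eta$ we get $\Delta\ge\chi^2>\chi^2_\infty-\varepsilon$, and $\Delta$ never falls below $\chi_\infty^2-\varepsilon$ afterwards. Hence $\Delta_t\to\chi_\infty^2$.

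\emph{The variance.} Let $\kappa=\E_\vartheta\chi_\infty^2$. Taking expectations in \eqref{key} gives $2\vartheta\,\I^\sigma_T(\vartheta)=T+\E_\vartheta\chi_T^2-\E_\vartheta\eta_T^2$. Since $\E_\vartheta\eta_T^2\to1/(2\vartheta)$ for every $\sigma\geq0$, we get $\I^\sigma_T(\vartheta)-\I^0_T(\vartheta)\to\kappa/(2\vartheta)$. Using \eqref{excess} with $\rho=\vartheta$ and with $\rho=-\vartheta$, we find
\begin{equation}\label{explosive}
e^{-2\vartheta T}\I^\sigma_T(-\vartheta)=e^{-2\vartheta T}\I^0_T(-\vartheta)+\I^\sigma_T(\vartheta)-\I^0_T(\vartheta)\longrightarrow\frac{1+2\vartheta\kappa}{4\vartheta^2}.
\end{equation}

We compute this limit in a second way. With $x(t)=e^{-\vartheta t}$ we have $R_{-\vartheta}=e^{\vartheta T}(Jx)\otimes x-R_\vartheta^*$. Lemma \ref{lem:operator} gives $\hs{R_\vartheta^*}^2=\I^\sigma_T(\vartheta)=O(T)$. So the limit in \eqref{explosive} is also the limit of
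$$
\hs{(Jx)\otimes x}^2=\langle Gx,x\rangle\,\|x\|_\sigma^2 .
$$
By the spectral representation of $\xi$, $\|x\|_\sigma^2\to(2\vartheta)^{-1}\int f_\xi\,d\mathsf C_\vartheta$.

The factor $\langle Gx,x\rangle$ increases to the supremum of $|\tilde\phi(\vartheta)|^2/\|\phi\|_\sigma^2$ over compactly supported step functions $\phi$ on $[0,\infty)$, where $\tilde\phi$ is the Laplace transform. This is Szeg\H o's problem (see \cite{DM}). Let $h$ be the outer function in the right half-plane with $|h(i\lambda)|^2=f_\xi(\lambda)$. Then $\|\phi\|_\sigma$ is the norm of $h\tilde\phi$ in the Hardy space $H^2$, and the functions $h\tilde\phi$ span a dense subspace by the Beurling--Lax theorem. Evaluation at $\vartheta$ has squared norm $1/(2\vartheta)$ on $H^2$. Therefore
$$
\langle Gx,x\rangle\longrightarrow\frac1{2\vartheta|h(\vartheta)|^2}=\frac1{2\vartheta}\exp\Big(-\int\log f_\xi\,d\mathsf C_\vartheta\Big).
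$$
Comparison with \eqref{explosive} gives \eqref{kappa}. Positivity follows from Jensen's inequality. \qed

\section{Appendix}

\begin{lem}\label{lem:bracket}
Let $\sigma>0$. The function $\psi$ is positive and smooth on $(0,\infty)$, and $\psi,1/\psi\in L^1(0,T)$. The function $q=\psi'/(2\psi)$ has no zero, $|q|$ is nonincreasing, and $t|q(t)|+t^2|q'(t)|$ is bounded.
\end{lem}

\begin{proof}
Take $k_i,e_i$ for the interval $(0,1)$. Put $a_i=\langle1,e_i\rangle^2$, $c_i=\sigma^2k_i$ and $\delta=2H-1$, so that $\sum a_i=1$. The identity $m(T)=\langle G1,1\rangle$ and self-similarity give
$$
m(t)=\sum_i\frac{a_it}{1+c_it^\delta},\qquad m'(t)=\sum_ia_i\,\ell(c_it^\delta),\qquad\ell(y)=\frac{1+(1-\delta)y}{(1+y)^2}.
$$
On $[0,\infty)$ we have $\ell(y)\asymp1/(1+y)$, $\ell'<0$ and $|y^n\ell^{(n)}(y)|\le C_n\ell(y)$. Hence $m$ is smooth, $m''$ has no zero, and $t|m''|+t^2|m'''|\le Cm'$. Also $1\le\psi(t)\le C(1+t^\delta)$. Since $q=-m''/(2m')$, only the monotonicity of $|q|$ remains.

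The function $1+ct^{|\delta|}$ is a complete Bernstein function, and therefore so is $t/(1+ct^{|\delta|})$ \cite[Proposition 7.1]{SSV}. In particular the latter has a completely monotone derivative. If $\delta>0$, it follows that $m'$ is completely monotone, hence decreasing and log-convex. So $q$ is positive and nonincreasing. If $\delta<0$, then
$$
t-m(t)=\sum_i\frac{a_it}{1+c_i^{-1}t^{|\delta|}},
$$
so $1-m'$ is completely monotone. Then $m'$ is increasing and concave, and $-q$ is positive and nonincreasing.
\end{proof}

\begin{lem}\label{lem:operator}
For $\phi_1,\phi_2,u\in L^2(0,T)$ and $\vartheta\in\R$,
\begin{gather}
\int_0^Tv_{\phi_1}v_{\phi_2}\,dm=\langle G\phi_1,\phi_2\rangle,\label{iso}\\
\I_T^\sigma(\vartheta,u)=\hs{R_\vartheta}^2+\langle GR_\vartheta u,R_\vartheta u\rangle,\qquad\hs{R_\vartheta}=\hs{R^*_\vartheta}<\infty .\label{fisher}
\end{gather}
For $0\le\sigma_1<\sigma_2$, with $[G,R_\vartheta]=GR_\vartheta-R_\vartheta G$,
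\begin{equation}\label{increment}
\I_T^{\sigma_2}(\vartheta)-\I_T^{\sigma_1}(\vartheta)=2\int_{\sigma_1}^{\sigma_2}\sum_{i,j}\gamma_j\big\langle[G,R_\vartheta]e_j,e_i\big\rangle^2\,\frac{d\sigma}\sigma>0 .
\end{equation}
\end{lem}

\begin{proof}
The variable $\Xi_\phi=\int_0^TG\phi\,d\xi$ has covariance $\langle\phi,f\rangle$ with $\int_0^Tf\,d\xi$ for every $f\in\mathcal H$. It lies in the Gaussian space of $M$, and $\E\,\Xi_\phi M_t=\int_0^tg(s,t)\phi(s)\,ds$. Hence $\Xi_\phi=\int_0^Tv_\phi\,dM$, which gives \eqref{iso}.

In particular $S_T=\langle GX,X\rangle=\sum_i\langle X,e_i\rangle^2/\gamma_i$. Since
$$
\langle X,e_i\rangle=\langle R_\vartheta u,e_i\rangle+\int_0^TR_\vartheta^*e_i\,d\xi,
$$
taking expectations gives the first formula in \eqref{fisher}. The expectation is finite by \eqref{Z} and \eqref{Q}, because $\psi$ and $1/\psi$ are integrable.

Put $R_{ij}=\langle R_\vartheta e_j,e_i\rangle$. From $JR_\vartheta J=R_\vartheta^*$ we get $R_{ij}^2=R_{ji}^2$. Therefore
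$$
\hs{R_\vartheta}^2=\hs{R^*_\vartheta}^2=\frac12\sum_{i,j}R_{ij}^2\Big(\frac{\gamma_j}{\gamma_i}+\frac{\gamma_i}{\gamma_j}\Big).
$$
Since $\sigma\partial_\sigma\gamma_i=2(\gamma_i-1)$,
$$
\frac\sigma2\,\partial_\sigma\Big(\frac{\gamma_j}{\gamma_i}+\frac{\gamma_i}{\gamma_j}\Big)=(\gamma_i+\gamma_j)\Big(\frac1{\gamma_i}-\frac1{\gamma_j}\Big)^2 .
$$
The entries of $[G,R_\vartheta]$ are $(\gamma_i^{-1}-\gamma_j^{-1})R_{ij}$, so Tonelli's theorem gives the equality in \eqref{increment}. If the integral vanished, then $R_{ij}=0$ whenever $k_i\ne k_j$. The operator $R_\vartheta$ would then preserve a finite dimensional eigenspace of $K$. This is impossible, because an injective Volterra operator has no eigenvector.
\end{proof}

\begin{lem}\label{lem:laplace}
Let $u=0$ and $\rho\ne0$. The covariance matrix $P(t)$ of $(\zeta_1(t),\zeta_2(t))$ under $\Pro_\rho$ is given by
\begin{equation}\label{cov}
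P_{11}=e^{-\rho t}p_1(t),\qquad P_{22}=e^{-\rho t}p_2(t),\qquad1-\rho P_{12}=e^{-\rho t}p_0(t),
\end{equation}
and
\begin{equation}\label{excess}
\I^\sigma_T(\rho)=\I^0_T(\rho)+e^{-\rho T}D .
\end{equation}
On $\{b>\vartheta^2\}$ we have $\hat\mu_\sigma=e^{\vartheta T/2}\Pi^{-1/2}$. The functions $e^{\vartheta T/2}p_i\,\Pi^{-3/2}$, $i=1,2,3$, belong to $\mathcal C$.
\end{lem}

\begin{proof}
By \eqref{Z} and \eqref{Q}, $P(0)=0$ and
\begin{gather*}
P_{11}'=-\rho P_{11}+\frac{1-\rho P_{12}}\psi,\qquad P_{22}'=-\rho P_{22}+\psi\,(1-\rho P_{12}),\\
P_{12}'=1-\rho P_{12}-\frac\rho2\Big(\psi P_{11}+\frac{P_{22}}\psi\Big).
\end{gather*}
By \eqref{phi},
\begin{equation}\label{p}
p_1'=\frac{p_0}\psi,\qquad p_2'=\psi p_0,\qquad p_0'=\frac b2\Big(\psi p_1+\frac{p_2}\psi\Big),\qquad p_0^2-bp_1p_2=1 .
\end{equation}
Comparing the two systems gives \eqref{cov}. Taking expectations in \eqref{key} gives $P_{12}(T)=T-2\rho\,\I_T^\sigma(\rho)$, and \eqref{excess} follows.

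Let $\rho=\sqrt b>|\vartheta|$ and $c=(\rho-\vartheta)/2$. By \eqref{key},
$$
e^{-\vartheta A_T-bS_T/2}=L_\rho(A_T,S_T)\,e^{c(\zeta_1\zeta_2-T)} .
$$
The left side is at most $L_\vartheta(A_T,S_T)$, so it is $\Pro_0$-integrable. Gaussian integration gives
$$
\E_\rho\,e^{c\zeta_1\zeta_2}=d^{-1/2},\qquad\E_\rho\,\zeta_i^2e^{c\zeta_1\zeta_2}=P_{ii}\,d^{-3/2},\qquad d=(1-cP_{12})^2-c^2P_{11}P_{22}.
$$
With $y=c/\rho$, relations \eqref{cov} and \eqref{p} yield
$$
d=(1-y)^2+2y(1-y)e^{-\rho T}p_0+y^2e^{-2\rho T}=e^{-\rho T}\,\Pi .
$$
This proves the formula for $\hat\mu_\sigma$. It also gives
$$
\E_0\big[\zeta_i^2\,e^{-\vartheta A_T-bS_T/2}\big]=e^{\vartheta T/2}p_i\,\Pi^{-3/2},\qquad i=1,2,
$$
so these two functions belong to $\mathcal C$.

The computation applies to the system \eqref{Z}--\eqref{Q} with $dm=dt/\psi$ for any positive $\psi$ such that $\psi,1/\psi\in L^1(0,T)$. Apply it to $\psi(T-\cdot)$. With $E=\mathrm{diag}(1,-1)$, the solution of \eqref{phi} for this weight is $E\varphi(T-t)\varphi(T)^{-1}E$. At $t=T$ this is $\varphi(T)$ with its two diagonal entries exchanged. So $p_0$ and $\Pi$ are unchanged, while $p_1$ is replaced by $p_3$. This settles the case $i=3$.
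\end{proof}

\begin{lem}\label{lem:derivative}
For $b>0$, the function $\sigma\mapsto D$ is locally absolutely continuous on $[0,\infty)$, and almost everywhere $\sigma\,\partial_\sigma D$ equals
\begin{equation}\label{N}
N=\frac12\big(\Lambda_2\,p_1+\Lambda_1\,p_2\big)+\frac{2D}r\,p_3 ,
\end{equation}
where, for each $\sigma>0$, $\Lambda_1$ and $\Lambda_2$ are completely monotone functions of $b$.
\end{lem}

\begin{proof}
Let $\rho=\sqrt b$ and $R=R_\rho$. By \eqref{excess} and \eqref{increment}, we have to compute
$$
N=2e^{\rho T}\sum_{i,j}\gamma_j\langle[G,R]e_j,e_i\rangle^2 .
$$

\emph{Step 1: the commutator has rank at most two.} Let $g_1=G1$, and define $g_2\in\mathcal H$ by $\int_0^T\psi\,dM=\int_0^Tg_2\,d\xi$. Taking covariances with $\Xi_\phi$ gives
\begin{equation}\label{g12}
\langle g_1,\phi\rangle=\int_0^Tv_\phi\,dm,\qquad\langle g_2,\phi\rangle=\int_0^T\psi v_\phi\,dm .
\end{equation}
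Since $\E\,\xi_t\Xi_\phi=V\phi(t)$, the same operation applied to \eqref{Q} with $X=\xi$ gives
\begin{equation}\label{vV}
v_{V\phi}(t)=\frac12\int_0^t\big(\psi(t)+\psi(s)\big)v_\phi(s)\,dm(s).
\end{equation}
By \eqref{iso}, it follows that $\langle GV\phi,\phi\rangle=\frac12\langle g_1,\phi\rangle\langle g_2,\phi\rangle$. We polarize this identity and then conjugate it by $J$, using $Jg_1=g_1$:
$$
GV+V^*G=\tfrac12(g_1\otimes g_2+g_2\otimes g_1),\qquad GV^*+VG=\tfrac12(g_1\otimes Jg_2+Jg_2\otimes g_1).
$$
Since $V+V^*=1\otimes1$, the two left sides add up to $g_1\otimes1+1\otimes g_1$. Hence $g_2+Jg_2=2$. Consequently
$$
[G,V]=g_1\otimes1-(GV^*+VG)=\tfrac12J(g_1\otimes g_2-g_2\otimes g_1).
$$
From $I-\rho R=(I+\rho V)^{-1}$ we get $[G,R]=(I-\rho R)[G,V](I-\rho R)$. Therefore
$$
[G,R]=\tfrac12J(f_1\otimes f_2-f_2\otimes f_1),\qquad f_i=(I-\rho R^*)g_i .
$$
Under $\Pro_\rho$, \eqref{Z} and \eqref{g12} give $\zeta_i(T)=\int_0^Tg_i\,d\xi-\rho\langle g_i,X\rangle=\int_0^Tf_i\,d\xi$. So $P(T)$ is the Gram matrix of $f_1,f_2$ for the norm $\|\cdot\|_\sigma$. With $\Sigma_{ij}=\langle f_i,f_j\rangle$, formula \eqref{cov} now yields
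\begin{equation}\label{N2}
2N=p_2\Sigma_{11}+p_1\Sigma_{22}+\frac2\rho\big(p_0-e^{\rho T}\big)\Sigma_{12}.
\end{equation}

\emph{Step 2: decomposition of $\Sigma$.} The matrix $\Sigma$ is the covariance matrix of the variables $\int_0^Tg_i\,dY$, where $Y$ is a classical Ornstein--Uhlenbeck process with parameter $\rho$. Write $Y_t=Y_t^\circ+Y_T\,r(t)/r(T)$. We have $\E Y_T^2=e^{-\rho T}r(T)$. The bridge $Y^\circ$ is independent of $Y_T$, and its covariance is the Dirichlet Green function of $b-\partial_t^2$ on $(0,T)$. Put $\omega_n=\pi n/T$ and $c_n(t)=\sqrt{2/T}\cos\omega_nt$. Integration by parts for smooth integrands, followed by approximation in $L^2$, gives
$$
\mathrm{Cov}\Big(\int_0^Tg_i\,dY^\circ,\int_0^Tg_j\,dY^\circ\Big)=\sum_{n\ge1}\frac{\omega_n^2}{b+\omega_n^2}\langle g_i,c_n\rangle\langle g_j,c_n\rangle .
$$
For $i=j$ call this sum $\Lambda_i$. It is completely monotone in $b$, because $g_i$ does not depend on $b$. For $i\ne j$ the sum is zero. Indeed $Jg_1=g_1$ and $J(g_2-1)=-(g_2-1)$, so $\langle g_1,c_n\rangle=0$ for odd $n$ and $\langle g_2,c_n\rangle=0$ for even $n\geq2$. Thus
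\begin{equation}\label{Sigma}
\Sigma_{ij}=\Lambda_i\mathbf 1_{\{i=j\}}+e^{-\rho T}r\,d_id_j,\qquad d_i=\int_0^Tg_i(t)\,\frac{\rho\cosh\rho t}{\sinh\rho T}\,dt .
\end{equation}

\emph{Step 3: the numbers $d_i$.} The function $\phi(t)=e^{-\rho t}$ satisfies $\phi=1-\rho V\phi$, and the transform of the constant $1$ is $1$. Put $z_1(t)=\int_0^tv_\phi\,dm$ and $z_2(t)=\int_0^t\psi v_\phi\,dm$. By \eqref{vV},
$$
\psi z_1'=z_2'=1-\frac\rho2(\psi z_1+z_2),\qquad z_1(0)=z_2(0)=0 .
$$
By \eqref{phi}, the solution is
$$
z_1(t)=\frac2\rho e^{-\rho t/2}\varphi_{12}(t),\qquad z_2(t)=\frac2\rho\big(1-e^{-\rho t/2}\varphi_{22}(t)\big).
$$
By \eqref{g12}, $\langle g_i,\phi\rangle=z_i(T)$. Adding the same formulas with $-\rho$ in place of $\rho$ gives
$$
d_1=\frac{\varphi_{12}}{\mathsf s},\qquad d_2=\frac{\varphi_{22}}{\mathsf c},\qquad\text{where }\mathsf s=\sinh\frac{\rho T}2,\quad\mathsf c=\cosh\frac{\rho T}2 .
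$$

\emph{Step 4: conclusion.} From $\det\varphi=1$ and the definition of $D$,
$$
\varphi_{12}\varphi_{21}=\mathsf s^2+bD,\qquad\varphi_{11}\varphi_{22}=\mathsf c^2+bD,\qquad p_0-e^{\rho T}=2bD-2\mathsf{sc}.
$$
Hence
\begin{align*}
p_2d_1^2+p_1d_2^2+\frac2\rho\big(p_0-e^{\rho T}\big)d_1d_2
&=p_3\Big(\frac{\mathsf s^2+bD}{\mathsf s^2}+\frac{\mathsf c^2+bD}{\mathsf c^2}+\frac{2bD-2\mathsf{sc}}{\mathsf{sc}}\Big)\\
&=p_3\,bD\Big(\frac1{\mathsf s}+\frac1{\mathsf c}\Big)^2=\frac{4e^{\rho T}p_3D}{r^2}.
\end{align*}
Inserting \eqref{Sigma} into \eqref{N2} now gives \eqref{N}.
\end{proof}

\begin{lem}\label{lem:cm}
The function $b\mapsto D(T)/r(T)$ is completely monotone on $(0,\infty)$.
\end{lem}

\begin{proof}
First replace $\psi$ by $\psi(\cdot+\varepsilon)$, so that $q$ is smooth on $[0,T]$. By Lemma \ref{lem:bracket},
\begin{equation}\label{signs}
q(s)q(s')\ge0,\qquad -q(s)q'(s')\ge0\qquad\text{for all }s,s' .
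\end{equation}
Put $x=\frac12(\psi p_1+p_2/\psi)$ and $y=\frac12(\psi p_1-p_2/\psi)$. By \eqref{p}, $x'=p_0+2qy$, $y'=2qx$ and $p_0'=bx$. Hence $x=r+2D'$ and $D''=bD+qy$, with $D(0)=D'(0)=0$. Integrating by parts in $y=2\int q\,(r+2D')$ gives
$$
D''(t)-bD(t)=4q(t)^2D(t)+\int_0^t\big(2q(t)q(s)r(s)-4q(t)q'(s)D(s)\big)\,ds .
$$
By variation of constants, the bounded function $F=D/r$ solves
$$
F(t)=\int_0^t\Big[4q(s)^2\,\mathcal G_t(s,s)F(s)+\int_0^s\mathcal G_t(s,s')\big(2q(s)q(s')-4q(s)q'(s')F(s')\big)\,ds'\Big]ds,
$$
where $\mathcal G_t(s,s')=r(t-s)r(s')/r(t)$ for $s'\le s\le t$.

The kernel $\mathcal G_t$ is the Dirichlet Green function of $b-\partial^2$ on $(0,t)$, that is, the Laplace transform of a positive heat kernel. So it is completely monotone in $b$, and it is bounded by $T$. The Picard iterates of the above Volterra equation, started at $0$, converge to $F$. By \eqref{signs} each iterate is completely monotone in $b$, since this class is closed under products and positive mixtures. It is also closed under pointwise limits, so $F(T)$ is completely monotone.

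Finally let $\varepsilon\to0$. The coefficients of \eqref{phi} converge in $L^1(0,T)$, so $D(T)$ converges for each $b$. The property passes to the limit.
\end{proof}

\begin{lem}\label{lem:ode}
Let $\beta$ be a Brownian motion. Almost surely, \eqref{ode} has a unique strictly increasing solution $S^0$, and $(dS^0_s/ds)^{1/2}$ is a reflecting Brownian motion. Until it reaches a level $c$, the solution is determined by $\beta$ on $[0,c]$. If $S$ is positive and $C^1$ on $(0,\infty)$, with $dS_t/dt\ge t+2\beta(S_t)$, then $S\ge S^0$.
\end{lem}

\begin{proof}
We begin with the comparison, which holds for any continuous $\beta$. For $\varepsilon>0$, the function $S_{t+\varepsilon}-S^0_t$ is positive at $t=0$. At a first zero its derivative would be at least $\varepsilon$, which is impossible. Letting $\varepsilon\to0$ gives $S\ge S^0$. Applied to two strictly increasing solutions, this proves uniqueness. Applied below the level $c$, it proves the statement on dependence.

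For existence, take a Brownian motion $\bar Y$, and let $\bar\beta$ be the Dambis--Dubins--Schwarz Brownian motion of $\int\bar Y\,d\bar Y$. By It\^o's formula, $\int_0^s\bar Y^2dt$ solves \eqref{ode} for $\bar\beta$. By uniqueness it is almost surely a measurable function of $\bar\beta$. Applying this function to $\beta$ gives $S^0$, and $(dS^0_s/ds)^{1/2}$ has the law of $|\bar Y|$.
\end{proof}

\end{document}
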